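# Clustering multi-way data without angle conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clustering of $N$ matrices of size $H\times D$ that lie on a union of submodules under the t-product. Existing guarantees need the submodules to be independent or separated by large angles. We show that the depth $D$ can replace both assumptions. If the Fourier faces of the data are independent, then every union of disjoint free submodules of dimension $d$ can be clustered exactly in polynomial time, from $O(d)$ points per submodule, once $D$ is of order $d\log^2N$. The number of submodules and their angles are arbitrary. So are the distributions within each face, subject to general position. For submodules that differ in only $s$ dimensions per face, $O(d^2/s)$ points and depth of order $d^3s^{-2}\log^2N$ suffice. For $s\le d/\mathrm{polylog}\,N$, we prove a lower bound for low-degree polynomials that matches this depth up to logarithmic factors. At depth one, the same class of problems is NP-hard. A variant of the algorithm tolerates noise.

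## 1 Introduction

Subspace clustering groups points by the low-dimensional subspace on which they lie. In principle, distinct subspaces can be told apart however close they are, because membership is a matter of linear dependence. Efficient algorithms ask for more. They need the subspaces to be few, or far apart, or populated by a special distribution such as a Gaussian.

For two-way data such as images, Kernfeld, Aeron and Kilmer [1] replaced subspaces by submodules over the ring of tubes and introduced Sparse Submodule Clustering (SSmC). Their model assumes only that the submodules are disjoint, but their guarantees need independence or a coherence bound, as in the theory for subspaces. This leaves two questions. Is disjointness enough for efficient clustering? And does the tensor model permit anything that is out of reach for ordinary subspaces?

We answer both questions positively for data with independent Fourier faces. In a single face, a difference in rank produces a small bias in a simple statistic, and the size of this bias does not depend on any angle. All faces share the same clustering, so the bias can be accumulated along the tubes.

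**Our contributions.** Section 3 gives a model in which the submodules and the data values are worst-case, and only the matching of values across faces is random. Section 4 gives an algorithm that recovers the clusters exactly. Its requirements on cluster size and depth involve no angle, condition number or ambient dimension, and the number of clusters enters only through $\log N$. To our knowledge, no earlier polynomial-time guarantee for subspaces or submodules has these properties. Section 5 shows that the depth requirement is nearly tight for low-degree polynomials, although exhaustive search succeeds at a smaller depth. Proofs are in the Appendix.

## 2 Background and Preliminaries

### 2.1 Subspace and submodule clustering

Sparse Subspace Clustering [2, 3] and its thresholding counterpart [4] have guarantees under independence or under bounds on angles and affinities. The results of [1] are of the same kind, and they exclude false connections without proving that each cluster is connected. Aeron and Kernfeld [5] gave affinity conditions for a semi-random model and raised the question of what SSmC gains over its vector-space version. Tensor low-rank representation [6, 7] recovers the row space of the data, which reveals the clusters when the submodules are independent.

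Several methods for subspaces avoid angles at some other cost. Algebraic methods [8, 9] use polynomials whose degree grows with the number $K$ of subspaces. For Gaussian clusters of equal weight, the algorithm of [10] is polynomial in the dimension, but its bound is triply exponential in $K$. The algorithm of [11] is fully polynomial when the Gaussian covariances differ by $\mathrm{poly}(K)$ in relative Frobenius norm. For points in general position, Hardt and Moitra [12] find a $d$-dimensional subspace of $\mathbb R^H$ that holds more than a $d/H$ fraction of the data. They show that going below this fraction is Small Set Expansion hard.

Our algorithm borrows several ideas. Its reweighting step is a regularized form of the leverage-capping procedure of Cohen et al. [13], a relative of the radial isotropic position used in [12]. Alternating between whitening and filtering appears in [11]. Our statistic is built from a reweighted shape interaction matrix [14]. We accumulate it by betting against a symmetry [15], with restarts as in Page's test [16]. The use of many independent features to separate populations is familiar from [17], where a quantitative separation is assumed.

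### 2.2 The t-product

Let $\mathbb K_D$ be the ring of real tubes of length $D$ under circular convolution. An $H\times D$ matrix is viewed as an oriented matrix in $\mathbb K_D^H$, and the $N$ data points form the lateral slices of a tensor $\mathcal Y\in\mathbb R^{H\times N\times D}$. A Fourier transform along the tubes turns the t-product into face-by-face matrix multiplication [18]. By conjugate symmetry, only the $F=\lfloor D/2\rfloor+1$ faces $f=0,\dots,\lfloor D/2\rfloor$ are needed.

A submodule amounts to a choice of one subspace $S^f\subseteq\mathbb C^H$ per face, spanned by real vectors when $f\in\{0,D/2\}$. It is free of dimension $d$ when every $S^f$ has dimension $d$. Two submodules are disjoint when their subspaces meet only at zero in every face.

For subspaces $S,V$ we write
$$[S:V]=\dim S-\dim(S\cap V).$$
For Hermitian matrices, $\langle X,Y\rangle=\operatorname{tr}XY$ and $\|X\|$ is the Frobenius norm. The letter $C$ denotes a sufficiently large absolute constant.

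## 3 Generative model: Shuffled Union of Submodules

Let $I_1,\dots,I_K$ be the unknown clusters, of sizes $n_k$. Let $z_i^f\in\mathbb C^H$ be column $i$ of Fourier face $f$, scaled to unit length unless it is zero. Put $S_k^f=\operatorname{span}\{z_i^f:i\in I_k\}$.

**Definition 1.** The data are *shuffled* if they arise as follows. For each cluster and face, an arbitrary list of $n_k$ vectors is fixed. The list is assigned to the members of the cluster by a uniformly random bijection, independently over clusters and faces.

Suppose the Fourier columns are independent, with arbitrary laws that depend only on the cluster and the face. Conditioning on the lists gives shuffled data. For example, this covers t-linear combinations of any generating set with i.i.d. Gaussian coefficient entries.

**Definition 2.** For an integer $d\ge1$, cluster $k$ is *$d$-spread* if, for every face $f$ and every subspace $V$,
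$$\#\{i\in I_k:z_i^f\notin V\}\ \ge\ \frac{n_k}{d}\,[S_k^f:V].$$

Taking $V=0$ gives $\dim S_k^f\le d$. Beyond that, the definition is a weak form of general position. Indeed, suppose $\dim S_k^f=r\le d$ and any $r$ of the vectors are independent. If $[S_k^f:V]=e\ge1$, then at least $n_k-(r-e)\ge n_ke/r$ of the vectors lie outside $V$.

**Definition 3.** The *separation* of cluster $l$ from cluster $k$ is
$$s_{kl}=\frac1F\sum_f\,[S_l^f:S_k^f].$$

Disjoint free submodules of dimension $d$ have separation $d$. Both spread and separation depend only on which sets of columns are linearly dependent.

## 4 Submodule Clustering by Elimination

We fix an anchor point $a$ and keep a pool $T$ of candidates for its cluster. A candidate $j$ leaves the pool when some third point has gathered enough evidence that $a$ and $j$ are not interchangeable. Each new face is whitened using only the current pool, so small angles are magnified as the pool shrinks.

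### 4.1 The Algorithm

**Balancing a face.** Put $R=300d$. Fix a face, a pool $T$ of size $m$, and $\varepsilon\in(0,1)$. For weights $w_i$, define
$$A=\varepsilon\,\mathrm{Id}+\frac1m\sum_{i\in T}w_iz_iz_i^*,\qquad x_i=\sqrt{w_i}\,A^{-1/2}z_i,\qquad X_i=x_ix_i^*.$$
Start with all $w_i=1$. While some $\operatorname{tr}X_i$ exceeds $R$, halve all such weights simultaneously and recompute.

Since $\operatorname{tr}X_i\le w_i/\varepsilon$, this stops within $m\lceil\log_2(1/\varepsilon)\rceil$ rounds. The matrix $A$ only decreases, so at the end
$$\operatorname{tr}X_i\le R\ \text{ for all }i,\qquad \operatorname{tr}X_i>R/2\ \text{ whenever }w_i<1. \tag{1}$$
Put
$$Q=\varepsilon A^{-1},\qquad B=\frac1m\sum_{i\in T}X_i=\mathrm{Id}-Q.$$

The algorithm has two modes. Each specifies $\varepsilon$, a matrix $0\preceq M\preceq\mathrm{Id}$, and a number $\gamma$.

**Exact mode, with parameter $s$.** Take $M=\mathrm{Id}$ and $\gamma=s/8$. Start from $\varepsilon=1/2$, and repeatedly square $\varepsilon$ and rebalance until some threshold $w_*\in(0,1]$ has the following property. With
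$$U=\{i\in T:w_i\ge w_*\},\qquad V=\operatorname{span}\{z_i:i\in U\},\qquad A_0=\frac1m\sum_{i\in U}w_iz_iz_i^*,$$
we have
$$g^*(A-A_0)g\le N^{-3}g^*A_0g\quad\text{for all }g\in V. \tag{2}$$
Lemma 3 shows that this loop terminates.

**Noisy mode, with parameter $\sigma$.** Take $\varepsilon=100\sigma^2$, $M=B+Q/(100\sqrt d)$ and $\gamma=1/1600$.

> **Algorithm 1: Submodule clustering by elimination**
>
> **Input:** $\mathcal Y$, $d$, a mode, and $\delta\in(0,1)$. Set $\Lambda=\log(3N^3F/\delta)$ and $\eta=\gamma/(48R^3)$.
>
> 1. For each anchor $a$, start with $T=\{1,\dots,N\}$ and all scores $L_{bj}=0$. Visit the faces in uniformly random order. At each face:
>    - Balance the pool $T$.
>    - For all distinct $b,j\in T\setminus\{a\}$, set
>      $$Z_{bj}=\langle X_b-M,\ X_a-X_j\rangle,\qquad L_{bj}\leftarrow\max\{0,\ L_{bj}+\log(1+\eta Z_{bj})\}.$$
>    - Remove every $j$ that has $L_{bj}\ge\Lambda$ for some $b$.
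>
>    Call the final pool $T_a$.
> 2. Join $a$ and $b$ when $|T_a\cap T_b|>\frac12\max(|T_a|,|T_b|)$.
>
> **Output:** The pools $T_a$ and the connected components from Step 2.

The algorithm sees a column only through $z_iz_i^*$. Its output is therefore unchanged if each data point is multiplied by its own invertible tube. In particular, all guarantees survive arbitrary circular shifts of the individual images along the tubes.

### 4.2 Performance Guarantees

Let $\tau$ be the smallest nonzero singular value of any matrix formed from normalized columns of a single face. It enters only the running time.

**Theorem 1.** *Suppose the data are shuffled and every cluster is $d$-spread. Let $0<s\le d$ and*
$$F\ \ge\ C\,\frac{d^3}{s^2}\,\Lambda^2 .$$
*In exact mode, the following holds with probability at least $1-\delta$. For every cluster $k$ with*
$$n_k\ge Cd^2/s\qquad\text{and}\qquad s_{kl}\ge s\ \text{ for all }l\ne k,$$
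*we have $T_a=I_k$ for all $a\in I_k$. If all clusters meet these two conditions, the output is the true clustering. The number of arithmetic operations is polynomial in $N,H,D$ and $\log(1/\tau)$.*

For integer data, $\log(1/\tau)$ is polynomial in the input length. Indeed, before normalization, the product of the nonzero squared singular values of a submatrix is a nonzero algebraic integer of degree at most $D$, and its conjugates are at most exponentially large.

Taking $s=d$ gives the result for the model of [1].

**Corollary 1.** *Consider any collection of pairwise disjoint free submodules of dimension $d$. Draw at least $Cd$ points from each, with independent Fourier columns. The law of a column may depend arbitrarily on its submodule and face, provided it gives mass zero to proper subspaces of that face of the submodule. If $D\ge Cd\log^2(ND/\delta)$, then Algorithm 1 returns the true clustering with probability at least $1-\delta$.*

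Theorem 1 also allows outliers, since a single point is a $d$-spread cluster. Add any number of points, fixed before the shuffle, each lying outside $S_k^f$ in at least half of the faces. The theorem with $s=1/2$ still recovers $I_k$. Thus the inlier fraction may be far below the threshold $d/H$ of [12], at only a polylogarithmic cost in depth.

The next result permits noise and drops the spread condition.

**Theorem 2.** *Suppose the data are shuffled, and let $0<\sigma<1/10$. Assume that for every cluster $k$ and face $f$ there is a subspace $S$ of dimension at most $d$ such that:*

1. $\frac1{n_k}\sum_{i\in I_k}\operatorname{dist}(z_i^f,S)^2\le\sigma^2$;
2. *at least half of the vectors $z_j^f$ of each other cluster are at distance at least $200\sqrt d\,\sigma$ from $S$.*

*If every $n_k\ge Cd^2$ and $F\ge Cd^3\Lambda^2$, then noisy mode returns the true clustering with probability at least $1-\delta$.*

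Both theorems rest on one quantity. For a cluster $I\subseteq T$ of size $n$, put
$$B_I=\frac1n\sum_{i\in I}X_i,\qquad \phi=\langle B_I-M,\ B_I-B\rangle .$$
To see why angles disappear, take $M=\mathrm{Id}$. Let $S$ be the span of the cluster in the current face, and let $P$ be the orthogonal projector onto $A^{-1/2}S$. Since $B\preceq\mathrm{Id}$,
$$\phi\ \ge\ \operatorname{tr}B-2\operatorname{tr}B_I+\|B_I\|^2\ =\ \operatorname{tr}B-\dim S+\|B_I-P\|^2. \tag{3}$$
Without reweighting, $\operatorname{tr}B$ tends to the rank of the pool as $\varepsilon\to0$. In that limit $\phi\ge1$ as soon as the pool leaves $S$, by however small an angle. Reweighting is needed to control the variance, and the first lemma shows that it preserves the signal.

**Lemma 1.** *If $I\subseteq T$ is $d$-spread, then in exact mode, with $U,V$ as in (2),*
$$\phi\ \ge\ [V:S]+\frac{d\,|T\setminus U|}{m}-N^{-2}.$$

The second lemma turns a bound on $\phi$ into recovery.

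**Lemma 2.** *Let $I$ be a cluster of shuffled data, let $a\in I$, and let $u\ge1$. Suppose there are numbers $g_f(j)\in[0,d]$, for $j\notin I$, with $\frac1F\sum_fg_f(j)\ge4\gamma$. Suppose also that, for every face $f$ and every fixed pool $T\supseteq I$ with $|T\setminus I|\ge u$,*
$$\mathbb E[m\phi]\ \ge\ \sum_{j\in T\setminus I}g_f(j)-\frac1N. \tag{4}$$
*If $n\ge3R^2/\gamma$ and $F\ge CR^3\Lambda^2/\gamma^2$, then $I\subseteq T_a$ and $|T_a\setminus I|<u$ with probability at least $1-\delta/N$.*

## 5 Lower Bounds

The first statement adapts a construction from the study of linear degeneracy [19, 20].

**Proposition 1.** *At any polynomially bounded depth $D\ge1$, it is NP-hard to distinguish the following cases:*

1. *The data form two $d$-spread clusters of size at least $Cd^2$, on free submodules of dimension $d$, with $s_{12}=s_{21}=1$.*
2. *No two free submodules of dimension $d$ cover the data.*

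At $D=1$, a random reordering of the points makes any such data set shuffled. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither the depth assumption nor the shuffling assumption can be removed from Theorem 1.

To find how much depth is needed, we use the following random instance. Let $H=2h$, and let $1\le s\le h/4$ be an integer. All choices below are independent.

- Each point receives a uniform label $\ell_i\in\{1,\dots,K\}$.
- Each cluster $k$ and face $f$ receive a uniform $s$-subset $\Omega_{kf}\subseteq\{1,\dots,h\}$.
- Each position $u=(i,f)$ receives a uniform $t_u\in\{1,\dots,h\}$ and a fair bit $b_u$.

Put $\xi_u=\mathbf 1[t_u\notin\Omega_{\ell_if}]$ and $y_u=b_u\xi_u$. The Fourier column at position $u$ is the standard basis vector $e_{t_u+hy_u}$. Cluster $k$ then lies on a free submodule of dimension $2h-s$, which omits the vectors $e_{h+t}$ with $t\in\Omega_{kf}$.

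Say that an estimator has *degree at most $q$* if it is a sum of real functions, each depending on at most $q$ Fourier columns. This includes all polynomials of degree at most $q$ in the entries of $\mathcal Y$.

**Theorem 3.** *In this instance, let $x=\mathbf 1[\ell_1=\ell_2]$.*

*(a) Let $q\ge2$, $K\ge q^C$, $N\le K^2$ and $h\ge q^Cs$. If $F\le h^3/(s^2q^C)$, then every estimator $g$ of degree at most $q$ satisfies*
$$\mathbb E(g-x)^2\ \ge\ \frac1K-\frac2{K^2}.$$

*(b) Let $N/K\ge Ch\log(NF)$ and $F\ge C(h^2/s)\log^2(NF)$. With probability at least $1-1/N$, all clusters are $4h$-spread and have size at least $N/(2K)$, all separations are at least $s/2$, and an exhaustive search recovers the clusters exactly.*

The constant estimator $1/K$ has error $1/K-1/K^2$, so part (a) says that the data are of almost no use to such estimators. For example, take $K=h^3$, $N=K^2$ and $q=\lceil\log^2N\rceil$. Low-degree estimators then fail below depth $d^3/(s^2\,\mathrm{polylog}\,N)$, while Algorithm 1 succeeds at depth $O(d^3s^{-2}\log^2N)$. Exhaustive search needs less depth by a factor of about $d/s$.

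Low-degree bounds are evidence of hardness and do not cover all algorithms. See [21] for a subspace problem where they give the wrong prediction.

## 6 Conclusions and Future work

With enough independent faces, disjointness and general position suffice for exact polynomial-time clustering. More generally, depth $d^3/s^2$ suffices up to logarithmic factors, and the low-degree bound matches it for $s\le d/\mathrm{polylog}\,N$. The proofs use only the decomposition into faces, so they apply to other transform-based tensor products.

Three questions remain. The cluster size $d^2/s$ has the right order for disjoint submodules, since $d$ points are needed to generate one, but we do not know whether it is necessary for small $s$. The faces of natural images are dependent, and Proposition 1 leaves room for weaker assumptions than independence. Finally, our constants are large, and we have not tested the algorithm numerically.

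## 7 Appendix

### 7.1 Proof of Theorem 1

Fix a cluster $I=I_k$ that meets the two conditions, a face $f$, and a pool $T\supseteq I$. Write $S=S_k^f$, and put $s_f(j)=[S_l^f:S]$ for $j\in I_l$.

Since $n\ge d$, we can split $T\setminus I$ into at most $m/d$ fixed groups of at most $d$ points. For a group $G$, let $r_G=[\operatorname{span}\{z_j:j\in G\}:S]$. Then $r_G\le[V:S]+|G\setminus U|$, so Lemma 1 gives
$$d\sum_Gr_G\ \le\ m[V:S]+d\,|T\setminus U|\ \le\ m\phi+\frac1N. \tag{5}$$

Reveal the vectors of one group in turn. Just before $z_j$ is revealed, let $V'$ be the span of $S$ and the earlier vectors. If $j\in I_l$, then $z_j$ is uniform among the unrevealed entries of the list of cluster $l$. All revealed entries lie in $V'$. By spread, the conditional probability that $z_j\notin V'$ is therefore at least
$$\frac{[S_l^f:V']}{d}\ \ge\ \frac{s_f(j)-[V':S]}{d}.$$
Sum over $j\in G$, and use $[V':S]\le r_G$ and $|G|\le d$. This gives
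$$\mathbb Er_G\ \ge\ \frac1d\sum_{j\in G}s_f(j)-\mathbb Er_G .$$

Together with (5), this proves (4) with $g_f(j)=s_f(j)/2$. The average of $g_f(j)$ over faces is at least $s/2=4\gamma$. Apply Lemma 2 with $u=1$ and take a union bound over anchors.

By Lemma 3, exact mode only uses values of $\varepsilon$ with $\log(1/\varepsilon)=O(N\log(N/\tau))$. Checking (2) takes at most $N+1$ tests of positive semidefiniteness. The bound on the running time follows. ∎

### 7.2 Proof of Theorem 2

Fix a cluster $I$, a face, its subspace $S$, and a pool $T\supseteq I$. Call a point *far* if its distance from $S$ is at least $200\sqrt d\,\sigma$. Put $E=B_I-B$, so that
$$\phi=\|E\|^2-\frac{\langle Q,E\rangle}{100\sqrt d}.$$

Let $P$ project onto $A^{-1/2}S$. Since $A\succeq\varepsilon\,\mathrm{Id}$ and $w_i\le1$,
$$\langle\mathrm{Id}-P,\ B_I\rangle\le\sigma^2/\varepsilon=1/100. \tag{6}$$
Thus the eigenvalues of $B_I$ after the $d$ largest sum to at most $1/100$. As $E\preceq B_I$, the positive eigenvalues of $E$ sum to at most $\sqrt d\,\|E\|+1/100$. Since $0\preceq Q\preceq\mathrm{Id}$, we obtain
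$$\phi\ \ge\ \|E\|^2-\frac{\|E\|}{100}-10^{-4}\ \ge\ -\frac1{8000}. \tag{7}$$

We claim that $\phi\ge1/100$ whenever at least $m/44$ points of the pool are far. If $\|E\|\ge1/4$, this follows from (7).

Suppose then that $\|E\|<1/4$. In this case $B_I\preceq\frac54\mathrm{Id}$, and (6) gives $\operatorname{tr}B_I\le1.26d$. For $g\perp S$, the vector $y=A^{1/2}g$ satisfies $Py=0$. Hence $y^*By\le\frac12\|y\|^2$, and so
$$g^*Ag=\|y\|^2\le2y^*Qy=2\varepsilon\|g\|^2.$$
Take $g$ to be the component of a far vector $z_j$ orthogonal to $S$. Then
$$z_j^*A^{-1}z_j\ \ge\ \frac{|g^*z_j|^2}{g^*Ag}\ \ge\ \frac{\|g\|^2}{2\varepsilon}\ \ge\ \frac R2 .$$
With (1), this shows that $\operatorname{tr}X_j\ge R/2$ whether or not $w_j=1$. Therefore $\operatorname{tr}B\ge R/88>3d$, and
$$-\langle Q,E\rangle=\operatorname{tr}B-\operatorname{tr}B_I+\langle B_I,E\rangle-\|E\|^2\ \ge\ 3d-\tfrac54(1.26d)-\tfrac1{16}\ \ge\ d .$$
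This proves the claim.

Now let $|T\setminus I|\ge n/10$, so that $|T\setminus I|\ge m/11$. The expected fraction of far points in $T\setminus I$ is at least $1/2$. This fraction is therefore at least $1/4$ with probability at least $1/3$. It follows that
$$\mathbb E\phi\ \ge\ \frac1{300}-\frac1{8000}\ \ge\ \frac1{400}.$$

Lemma 2 applies with $g_f(j)=1/400$ and $u=n/10$. With probability at least $1-\delta$, every $T_a$ contains the cluster of $a$ and exceeds it in size by less than ten percent.

If $a,b$ share a cluster, then $|T_a\cap T_b|>\max(|T_a|,|T_b|)/1.1$. Otherwise, each point of $T_a\cap T_b$ is an excess point of one of the two pools, so $|T_a\cap T_b|<0.2\max(|T_a|,|T_b|)$. Step 2 therefore returns the clusters. ∎

### 7.3 Proof of Proposition 1

Let positive integers $c_0,\dots,c_d$ be an instance of the NP-complete problem Partition, which asks whether $\sum_i\pm c_i=0$ for some choice of signs. Put $L=1+2\sum_ic_i$, and consider the $2d+2$ distinct integers
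$$a_i^\pm=L\Big((d+1)3^i-\sum_{j=0}^d3^j\Big)\pm c_i .$$
Choose $d+1$ of them, with $m_i\in\{0,1,2\}$ having index $i$. Their sum differs from $L(d+1)\sum_i(m_i-1)3^i$ by less than $L$. It vanishes exactly when every $m_i=1$ and the chosen signs solve Partition. In that case the other $d+1$ integers also sum to zero.

Map each integer $a$ to $(1,a,\dots,a^{d-1},a^{d+1})\in\mathbb R^{d+1}$. A linear functional on this curve is a polynomial of degree at most $d+1$ with no term of degree $d$. Hence any $d$ of the points are independent, no hyperplane contains $d+2$ of them, and $d+1$ lie in a hyperplane exactly when their integers sum to zero. Two hyperplanes therefore cover the points if and only if Partition has a solution.

Repeat each point $\lceil Cd\rceil$ times, and use the resulting matrix as every Fourier face. When there is a solution, both clusters are $d$-spread, because $(e+1)/(d+1)\ge e/d$ for $1\le e\le d$. Their separations equal one. ∎

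### 7.4 Proof of Theorem 3

**Part (a).** We use a dual certificate, following the approach of [22]. Cumulants of label indicators are used in a similar way in [23]. Write $\rho=s/h$.

*Step 1: the certificate.* Condition on all the $t_u$. An estimator of degree at most $q$ is then a linear combination of the monomials $y^J=\prod_{u\in J}y_u$ with $|J|\le q$. Define
$$\mu(J)=\frac{\mathbb E[x\xi^J]}{\mathbb E[\xi^J]},\qquad \Theta(J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\mu(J'),\qquad \Gamma=\sum_{|J|\le q}\Theta(J)\prod_{u\in J}(2b_u-1).$$
For $|J|\le q$,
$$\mathbb E[\Gamma y^J]=2^{-|J|}\,\mathbb E[\xi^J]\sum_{J'\subseteq J}\Theta(J')=\mathbb E[xy^J].$$
Thus $\mathbb E[\Gamma g]=\mathbb E[xg]$. Completing the square gives
$$\mathbb E(g-x)^2\ \ge\ \frac1K-\mathbb E\Gamma^2=\frac1K-\sum_{|J|\le q}\Theta(J)^2 .$$
Since $\Theta(\emptyset)=1/K$, it suffices to bound the other terms by $K^{-2}$ on average over the $t_u$.

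*Step 2: a formula for $\mu$.* Fix $J$ with $p=|J|\ge1$ positions lying in $c$ faces. Let $v$ count the data points that occur in $J$ or in $\{1,2\}$. Call $(f,t_u)$ the *cell* of $u=(i,f)$. A position and its cell are *lonely* if no other position of $J$ has that cell. Let $o$ be the number of lonely positions.

A uniform $s$-subset avoids $r$ given values with probability $\psi(r)=\prod_{i=0}^{r-1}(1-s/(h-i))$. Let $\alpha_r$ be the $r$-th forward difference of $\log\psi$ at zero. We have
$$\log\psi(i+1)-\log\psi(i)=-\int_0^s\frac{dy}{h-i-y}.$$
Differentiating $r-1$ times in $i$, and using $s+p\le h/2$, gives
$$|\alpha_r|\le2\rho\,(2p/h)^{r-1}\qquad(1\le r\le p). \tag{8}$$

For a set $G\subseteq J$ of positions in one face, occupying the set of cells $\mathcal C(G)$, put
$$\varphi(G)=\alpha_1\big(|\mathcal C(G)|-|G|\big)+\sum_{E\subseteq\mathcal C(G),\ |E|\ge2}\alpha_{|E|}. \tag{9}$$
By Newton's formula, $\varphi(G)=\log\psi(|\mathcal C(G)|)-|G|\log\psi(1)$.

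Split $J'\subseteq J$ into classes $G$ according to face and label, and let $W(J')=\sum_G\varphi(G)$. Given the labels, $\xi^{J'}$ has mean $\psi(1)^{|J'|}e^{W(J')}$. Therefore
$$\mu(J')=\frac{\mathbb E[xe^{W(J')}]}{\mathbb E[e^{W(J')}]}. \tag{10}$$
These expectations are sums over partitions of the $v$ points. With $\omega=1/K$, a partition into $r$ blocks has weight $\omega^{v-r}\prod_{i<r}(1-i\omega)$.

*Step 3: a holomorphic extension.* Let $\omega$ be complex. Multiply $\varphi$ in face $f$ by a variable $\lambda_f$. Multiply each term $\alpha_{|E|}$ in (9) by a variable $\nu_u$ for every lonely position $u$ whose cell is in $E$. Consider the polydisc
$$|\omega|\le\frac1{4v^2},\qquad|\lambda_f|\le\frac1{16p\rho},\qquad|\nu_u|^2\le\frac h{4p^3}.$$
By the hypotheses, it contains the point of interest, $\omega=1/K$ and $\lambda_f=\nu_u=1$.

On this polydisc, (8) and the inequality $r\le2(r-1)$ bound the sum over $E$ in (9) by $2\rho\sum_{r\ge2}2^{-(r-1)}=2\rho$. Hence $|\varphi(G)|\le2\rho|G|$ before multiplication by $\lambda_f$, and $|W(J')|\le1/8$.

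The partition weights sum to one, and their absolute values sum to at most $(1+v|\omega|)^{2v}<2$. In (10), the denominator is thus within $2/7$ of one, and the numerator has modulus at most $16/7$. So $\Theta(J)$ is holomorphic on the polydisc, with $|\Theta(J)|\le4\cdot2^p$.

*Step 4: zeros.* If $\lambda_f=0$, then $\mu(J')$ does not depend on the positions in face $f$, and so $\Theta(J)=0$. Likewise, $\Theta(J)=0$ if some $\nu_u=0$. Since $\varphi$ vanishes on singletons, $\Theta(J)$ vanishes identically if some face contains exactly one position of $J$. We may therefore assume $p\ge2c$.

We next show that $\omega^{v-1}$ divides $\Theta(J)$. Möbius inversion of $\varphi$ gives
$$W(J')=\sum_{G\subseteq J',\ |G|\ge2}\beta(G)\,\mathbf 1_G .$$
Here $\mathbf 1_G$ indicates that the points of $G$ share a label, and $\beta(G)$ does not depend on $J'$, on $\omega$ or on the labels. For $\omega=1/K$ and small $\lambda$, (10) has the cumulant expansion
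$$\mu(J')=\sum_{j\ge0}\frac1{j!}\,\kappa\big(x,W(J'),\dots,W(J')\big),$$
with $j$ copies of $W(J')$. The alternating sum defining $\Theta(J)$ keeps only those terms $\kappa(x,\mathbf 1_{G_1},\dots,\mathbf 1_{G_j})$ for which $\bigcup_iG_i=J$.

View $\{1,2\},G_1,\dots,G_j$ as hyperedges covering the $v$ points. If this hypergraph is disconnected, the cumulant vanishes by independence. Suppose it is connected. The product of the indicators of any subfamily has mean $\omega^r$, where $r$ is $v$ minus the number of components of that subfamily. This is the rank in a graphic matroid, so it is subadditive. Every term of the moment–cumulant formula is therefore divisible by $\omega^{v-1}$.

The Taylor coefficients in $\lambda$ are polynomials in $\omega$. These conclusions hold for every integer $K$, so they hold identically in $\omega$.

*Step 5: summation.* Divide $\Theta(J)$ by $\omega^{v-1}\prod_f\lambda_f\prod_u\nu_u$ and apply the maximum principle. At the point of interest,
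$$|\Theta(J)|\le4\cdot2^p\,(4v^2/K)^{v-1}(16p\rho)^c\,(4p^3/h)^{o/2}.$$

There are at most $p^p$ ways to partition $J$ into cells. A partition with $o$ lonely positions occurs with probability at most $h^{-(p-o)/2}$. Averaging over the $t_u$ gives $\mathbb Eh^{-o}\le p^ph^{-p/2}$.

At most $N^{v-2}F^c(vc)^p$ sets $J$ have parameters $(p,v,c)$, and $v\le p+2$. So, for absolute constants $C_1,C_2$,
$$\mathbb E\sum_{1\le|J|\le q}\Theta(J)^2\ \le\ \frac1{K^2}\sum_{p,v,c}q^{C_1p}\Big(\frac N{K^2}\Big)^{v-2}\Big(\frac{F\rho^2}h\Big)^ch^{-(p-2c)/2}\ \le\ \frac1{K^2}\sum_{p\ge2}q^{(C_2-C/2)p}.$$
For large $C$ this is at most $K^{-2}$, which proves (a).

**Part (b).** Each basis vector of a cluster's face is drawn with probability at least $1/(2h)$. By Chernoff bounds, with probability at least $1-1/(2N)$ the following all hold:

- every cluster has $n_k\ge N/(2K)$;
- each such basis vector occurs at least $n_k/(4h)$ times;
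- $\frac1F\sum_f|\Omega_{kf}\cap\Omega_{lf}|\le s/2$ for all $k\ne l$.

A subspace $V$ omits at least $[S_k^f:V]$ of the basis vectors. This gives the claims on size, spread and separation.

Put $n_0=\lceil10h\log(NF)\rceil$. The search declares $a$ and $j$ different if some set of $n_0$ other points has $z_a^f$ in its span in every face, while $z_j^f$ is outside that span in at least $\rho F/8$ faces.

Suppose $\ell_a\ne\ell_j$, and fix $n_0$ other members of the cluster of $a$. They span its submodule except with probability $2hFe^{-n_0/(2h)}$. The vector $z_j^f$ leaves that submodule with probability at least $\rho/4$, independently over faces. It does so fewer than $\rho F/8$ times with probability at most $e^{-\rho F/32}$.

Suppose $\ell_a=\ell_j$. Swapping $a$ and $j$ in any one face preserves the law of the data. So a fixed set declares them different with probability at most $2^{-\rho F/8}$. There are at most $N^{n_0+2}$ choices of the pair and the set.

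Since $\rho F\ge Ch\log^2(NF)$, all these failure probabilities sum to at most $1/(2N)$. ∎

### 7.5 Lemmas Used in the Proofs of Theorems 1 and 2

**Lemma 3.** *Put $\theta=\tau^2/(2N^4)$. If $\varepsilon\le\theta^{N+1}$, then (2) holds for some $w_*$.*

*Proof.* One of the $N+1$ intervals $[\theta^{p+1},\theta^p)$, for $0\le p\le N$, contains no weight. Take $w_*=\theta^p$. Then $A-A_0\preceq2\theta^{p+1}\mathrm{Id}$, while $g^*A_0g\ge\theta^p\tau^2\|g\|^2/N$ for $g\in V$. The ratio of these bounds is $N^{-3}$. ∎

**Proof of Lemma 1.** Put $A_1=A-A_0$, $\tilde V=A^{-1/2}V$ and $\tilde S=A^{-1/2}S$. We first show that
$$y^*A^{-1/2}A_1A^{-1/2}y\le N^{-3}\|y\|^2\qquad(y\in\tilde V). \tag{11}$$
Let $g=A^{-1/2}y$, and let $g_0$ be its orthogonal projection onto $V$. Since $Ag\in V$, we have $(g-g_0)^*Ag=0$. Hence $g^*Ag\le g_0^*Ag_0$. Also $g^*A_0g=g_0^*A_0g_0$. Subtracting and using (2),
$$g^*A_1g\ \le\ g_0^*A_1g_0\ \le\ N^{-3}g^*A_0g\ \le\ N^{-3}\|y\|^2,$$
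which is (11).

The matrix in (11) equals $\mathrm{Id}-\frac1m\sum_{i\in U}X_i$, and $\dim V\le N$. So the points of $U$ contribute at least $\dim V-N^{-2}$ to $\operatorname{tr}B$. Points outside $U$ have $w_i<1$, and (1) gives
$$\operatorname{tr}B\ \ge\ \dim V-N^{-2}+\frac{R\,|T\setminus U|}{2m}. \tag{12}$$

Let $P'$ project onto the orthogonal complement of $\tilde S\cap\tilde V$ in $\tilde S$. Its rank is $e=[S:V]$. For $i\notin U$, the matrix in (11) dominates $X_i/m$, so the projection of $x_i$ onto $\tilde V$ has squared length at most one. For $i\in I\setminus U$, it follows that
$$\|P'x_i\|^2\ \ge\ R/2-1\ \ge\ 2d.$$
By spread, $|I\setminus U|\ge ne/d$. Hence $\langle P',B_I-P\rangle\ge2e-e=e$, and Cauchy–Schwarz gives $\|B_I-P\|^2\ge e$.

Insert this and (12) into (3). The lemma follows because $\dim V-\dim S+e=[V:S]$. ∎

**Proof of Lemma 2.** By (1), $|Z_{bj}|\le R^2+R\le2R^2$. Hence $|\eta Z_{bj}|\le2\eta R^2\le1/2$.

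*Members of $I$ stay in the pool.* Let $j\in I\setminus\{a\}$ and $b\notin\{a,j\}$. Set $Z_{bj}=0$ once $b$ or $j$ has left. Given the past, swapping columns $a$ and $j$ of the next face preserves its law. Balancing commutes with permutations of the pool, so this swap changes the sign of $Z_{bj}$.

From any starting step, the running product of the factors $1+\eta Z_{bj}$ is therefore a nonnegative martingale of mean one. By Ville's inequality, it ever reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$. If $L_{bj}$ reaches $\Lambda$, then one of these products has reached $e^\Lambda$. Thus $I\subseteq T_a$ except with probability $N^2Fe^{-\Lambda}$.

*Unused faces keep enough signal.* Call a step *rich* if, for each $j\notin I$, the sum of $g_f(j)$ over the unused faces is at least $2\gamma F$. After $t_0=\lfloor F/4\rfloor$ steps, each such sum has mean at least $3\gamma F$. Chernoff bounds hold for sampling without replacement [24]. So richness persists through time $t_0$, except with probability $Ne^{-\gamma F/(6d)}\le Ne^{-\Lambda}$.

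*The other scores drift upward.* Fix $b\in I\setminus\{a\}$. Consider a rich step with $I\subseteq T$ and $|O|\ge u$, where $O=T\setminus I$.

First condition on the choice of face and on all its columns outside $I$. This fixes $A,B,B_I,M$ and the $X_j$ for $j\in O$. The pair $X_a,X_b$ is drawn without replacement from the $n$ matrices of the cluster. Therefore
$$\mathbb E\langle X_a,X_b\rangle=\frac{n^2\|B_I\|^2-\sum_{i\in I}\|X_i\|^2}{n(n-1)}\ \ge\ \|B_I\|^2-\frac{R^2}{n-1}.$$
So $\mathbb EZ_{bj}\ge\langle B_I-M,B_I-X_j\rangle-R^2/(n-1)$ for $j\in O$. Since $\sum_{j\in O}(B_I-X_j)=m(B_I-B)$,
$$\sum_{j\in O}\mathbb EZ_{bj}\ \ge\ m\phi-\frac{R^2|O|}{n-1}.$$
Now average over the columns outside $I$ and over the choice of face. By (4), richness and $n\ge3R^2/\gamma$,
$$\sum_{j\in O}\mathbb EZ_{bj}\ \ge\ \Big(2\gamma-\frac{3R^2}n\Big)|O|\ \ge\ \gamma|O|. \tag{13}$$

To bound the second moment, let $B_O$ be the mean of the $X_j$ over $O$. The matrix $B\preceq\mathrm{Id}$ is a convex combination of $B_I$ and $B_O$, so one of these two is at most $2\,\mathrm{Id}$. Both have trace at most $R$, and hence $\langle B_I,B_O\rangle\le2R$.

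The negative part of $Z_{bj}$ is at most $\langle X_b,X_j\rangle+R$. Its expectations thus sum over $O$ to at most $3R|O|$. Using $Z_{bj}^2\le2R^2|Z_{bj}|$, we get
$$\sum_{j\in O}\mathbb EZ_{bj}^2\ \le\ 2R^2\sum_{j\in O}\mathbb EZ_{bj}+12R^3|O|.$$
For $|y|\le1/2$ we have $\log(1+y)\ge y-y^2$. With (13), this gives
$$\sum_{j\in O}\mathbb E\log(1+\eta Z_{bj})\ \ge\ \frac{\eta\gamma}2|O|-12\eta^2R^3|O|\ =\ \frac{\eta\gamma}4|O|. \tag{14}$$

*The pool shrinks.* Define the potential
$$\Psi=\sum_{j\in O}(\Lambda+1-L_{bj}).$$
Set it to zero once richness, $I\subseteq T$ or $|O|\ge u$ fails. Each of these failures is permanent. Until then, $|O|\le\Psi\le(\Lambda+1)|O|$.

A score grows by less than one per step, so every term is nonnegative when it is removed. Resetting a negative score to zero also lowers $\Psi$. By (14), each step therefore multiplies $\mathbb E\Psi$ by at most $1-\eta\gamma/(4(\Lambda+1))$. Since $\Psi\ge1$ whenever it is positive,
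$$\Pr(\Psi>0\text{ at time }t_0)\ \le\ N(\Lambda+1)\exp\Big(-\frac{t_0\gamma^2}{192R^3(\Lambda+1)}\Big)\ \le\ e^{-\Lambda}.$$

Outside the three exceptional events, $I\subseteq T_a$ and $|T_a\setminus I|<u$. Their total probability is at most $3N^2Fe^{-\Lambda}=\delta/N$. ∎
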